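\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\pr}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Eff}{\mathrm{Eff}}
\newcommand{\Rseq}{R_{\rm seq}}
\newcommand{\disc}{\xi_{\rm disc}}

\title{\bf The exact price of model discrimination\\ in sequential optimal design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experiment with several candidate models has to identify the true model and to estimate its parameters, and the optimal designs for these two tasks usually differ. We determine how much of this conflict remains when the design is sequential. For finitely many separated, possibly non-linear regression models, we characterize all attainable combinations of the estimation efficiency in the true model and the exponential rate of the selection error. For normal responses the result yields universal constants. Let $e$ be the $T$-efficiency of the designs that are optimal for estimation. If $e\ge 1/2$, there is no conflict: one sequential design is asymptotically fully efficient in whichever model is true and has the error exponent of the $T$-optimal design. If $e<1/2$, it retains the fraction $4e(1-e)$ of that exponent, and no fully efficient design retains more than $4e$. For every list of models, the $T$-optimal exponent can be combined with estimation efficiency $3/4$. None of these constants can be improved. The fraction $4e(1-e)$ is approached by a simple switching rule that does not need the total sample size. For a straight line against a parabola, optimal discrimination permits a $D$-efficiency of $96\%$ for the line, compared with $71\%$ for non-sequential designs.
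\end{abstract}

\section{Introduction}

An optimal design extracts as much information about the parameters of a given model as the budget allows \citep{pukelsheim}. When the experimenter has only a list of candidate models, the same observations must also reveal which candidate is true. \citet{hill} called this the dual problem of model discrimination and parameter estimation. Each half of it has a classical solution, for example the $D$-optimal design for estimation and the $T$-optimal design for discrimination \citep{atkfed,lopez,titoff}. Either solution can be useless for the other half.

Most of the literature therefore looks for a compromise, through compound or constrained criteria \citep{franke,atkinson}. In special settings a single design serves both testing and estimation \citep{yu}. A second line of work is sequential. \citet{biswas} and \citet{may} construct designs for nested models that select the true model consistently and converge to its optimal design. \citet{ai} obtain such a result for general lists by Thompson sampling, assuming that the selection in each stage is sufficiently reliable, and they bound the loss of efficiency after finitely many stages.

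These sequential results compare the design with the best possible one for estimation, but ask only for consistency in discrimination. Consistency can be obtained from a vanishing fraction of the observations, so it does not measure the conflict. The quantity that a $T$-optimal design maximizes is the exponential rate at which the probability of selecting a wrong model tends to zero. This leaves the central question of the dual problem open. \emph{How much of that rate must be given up to estimate efficiently in the true model? Can one design be optimal for both purposes?}

{\bf Our contribution:} We answer both questions. Theorem~\ref{thm:region} characterizes all attainable pairs of efficiency and error exponent. It covers any number of non-linear models with unknown parameters, a continuous design space, and responses from a one-parameter exponential family. The characterization involves the value of a deterministic game, which Theorem~\ref{thm:convex} gives in closed form for two convex models with normal responses.

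For normal responses we also obtain bounds that hold for every list of models (Theorem~\ref{thm:const}). Let $e$ be the worst-case $T$-efficiency of the optimal designs for estimation, as defined in Section~\ref{sec:asym}.
\begin{itemize}
\item If $e\ge1/2$, full estimation efficiency and the $T$-optimal exponent are attained together.
\item If $e<1/2$, a fully efficient design can retain the fraction $4e(1-e)$ of the $T$-optimal exponent, and it cannot retain more than $4e$.
\item Estimation efficiency $3/4$ is always compatible with the $T$-optimal exponent.
\end{itemize}
These constants are sharp (Theorem~\ref{thm:sharp}). The first two statements also hold relative to the best exponent of \emph{all sequential} designs, both for two convex models and for any number of fully specified models. In the latter case our proof does not require the value of that exponent. A simple algorithm approaches the first two guarantees without knowing the sample size (Theorems~\ref{thm:alg} and~\ref{thm:finite}).

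The explanation is that the two goals are decided on different samples. Efficiency is determined by the typical samples, and the error exponent by exponentially rare ones. A design may sample for estimation as long as enough of the budget remains to settle the question of the model, should the data become ambiguous.

The closest mathematical work concerns discrimination alone. Our lower bound on the error uses a change of measure in the manner of \citet{chernoff}. Adaptation does not improve the exponent for two simple hypotheses \citep{hayashi}, but it can for three \citep{nitinawarat}. \citet{komiyama} and \citet{vijayan} express the best exponent as the value of a game. Our game is a version of theirs with unequal budgets, in the spirit of \citet{berlekamp}. \citet{lalitha} take additional observations on a rare event to improve a test, whereas our total sample size is fixed. \citet{liwan} show in ranking and selection that convergence to a good allocation does not by itself secure a good exponent. Finally, \citet{chang} study an analogous trade-off between a communication rate and a detection exponent. They solve the non-adaptive case, give an inner bound for the adaptive case, and leave its exact form open.

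\section{Preliminaries}

\subsection{Problem setups}

Let $\X$ be a compact subset of a Euclidean space. Let $\{G_y\}$ be a regular one-parameter natural exponential family, indexed by its mean $y$, and let $d(y,z)$ be the Kullback--Leibler divergence of $G_y$ from $G_z$. A response at $x$ has distribution $G_{f(x)}$, where $f$ is the unknown mean function. By the \emph{normal case} we mean normal responses with known variance, scaled to be one, so that $d(y,z)=(y-z)^2/2$.

We identify each candidate model $M_1,\ldots,M_K$, $K\ge2$, with its set of mean functions, and put $\F=M_1\cup\dots\cup M_K$. A design $\xi$ is a probability measure on $\X$, and $\Eff_f(\xi)$ is its efficiency for estimation when $f$ is true. We write $\|\cdot\|$ for the supremum norm. Measures carry the weak topology, metrized by the bounded Lipschitz distance. The following is assumed throughout.

\begin{condition}\label{cond}
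(i) The models are disjoint, non-empty, compact subsets of $C(\X)$. All their values lie in a compact interval $I$ of means of the family.
(ii) The function $\Eff_f(\xi)\in[0,1]$ is continuous in $(f,\xi)$ and concave in $\xi$, and $\max_\xi\Eff_f(\xi)=1$.
\end{condition}

Part (ii) holds for the local $D$-, $A$- and $E$-efficiencies in identifiable, estimable models with compact parameter sets and continuous Fisher information. For nested models, part (i) requires the additional parameters to be bounded away from zero. Without such a separation no positive exponent can hold for all $f$. We call a model \emph{fully specified} if it consists of one function. This corresponds to the local approach to optimal design, in which performance is evaluated at a guess of the parameters.

Let $j(f)$ be the index of the model that contains $f$. Two functions $f,g$ are \emph{rivals} if $j(f)\neq j(g)$. For a finite measure $\mu$ on $\X$ put
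\[
D_\mu(f,g)=\int d(f(x),g(x))\,\mu(dx),\qquad
\kappa_f(\mu)=\min_{g:\,j(g)\ne j(f)}D_\mu(f,g),\qquad
\kappa(\mu)=\min_{f\in\F}\kappa_f(\mu).
\]
These functions are jointly continuous, and they are concave and increasing in $\mu$. In the normal case $\kappa_f$ is the criterion of \citet{atkfed}. We call a maximizer $\disc$ of $\kappa$ over all designs $T$-optimal, and write $\kappa^*=\kappa(\disc)$. A design with full support shows that $\kappa^*>0$.

In the normal case, the minimax test of $f$ against $g$ under a fixed design $\xi$ of size $n$ has error probability $\Phi(-\{nD_\xi(f,g)/2\}^{1/2})$. The best error exponent of a non-sequential design is accordingly $\kappa^*/4$.

\subsection{Sequential designs}

A sequential design with budget $n$ chooses each of $X_1,\ldots,X_n$ from the earlier observations, possibly with randomization, and then selects a model $\hat\jmath_n$. Its empirical design is $\xi_n=n^{-1}\sum_{i\le n}\delta_{X_i}$.

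\begin{definition}
Let $\gamma:\F\to[0,1]$ and $R:\F\to(0,\infty)$ be continuous. The pair $(\gamma,R)$ is \emph{attainable} if there are sequential designs, one for each budget $n$, such that for every $f\in\F$
\begin{align}
&\pr_f\big(\Eff_f(\xi_n)<\gamma(f)-\epsilon\big)\to0\quad\text{for all }\epsilon>0,\label{eq:eff}\\
&\liminf_{n\to\infty}\,-n^{-1}\log\pr_f\big(\hat\jmath_n\ne j(f)\big)\ge R(f).\label{eq:rate}
\end{align}
The designs are \emph{horizon-free} if the rule for choosing the points does not depend on $n$.
\end{definition}

The choice $\gamma\equiv1$ is the goal of \citet{ai}. We write $R^*(\gamma)$ for the supremum of the constants $R$ such that $(\gamma,R)$ is attainable, with $\sup\emptyset=0$. Then $\Rseq=R^*(0)$ is the best exponent of sequential designs that ignore estimation.

Our results use two further notions. The first records the order in which a design is carried out. A \emph{schedule} is a family of measures $(\mu_s)_{0\le s\le1}$ on $\X$ with $\mu_s(\X)=s$ and $\mu_s\le\mu_{s'}$ for $s\le s'$. Thus $\mu_s$ describes the first $sn$ observations and $\mu_1$ is the final design.

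The second measures the part of the budget that is needed to finish the discrimination.

\begin{definition}
Let $r:\F\to\mathbb R$ be continuous, $u\ge0$ and $m\ge1$. In round $i=1,\ldots,m$ of the \emph{game} $(r,u,m)$, the experimenter names $x_i\in\X$ and nature replies with $y_i\in I$. Both see all earlier moves. A function $g\in\F$ \emph{survives} if
\[
\frac um\sum_{i=1}^m d(y_i,g(x_i))<r(g).
\]
The experimenter wins if no two rivals survive. Let $\tau_0(r)$ be the infimum of all $u$ for which the experimenter has a winning strategy for some $m$. The \emph{reserve} is $\tau(r)=\sup_{\delta>0}\tau_0(r-\delta)$.
\end{definition}

One may read $r(g)$ as the evidence still required before $g$ can be discarded. A winning strategy remains winning if $u$ increases or $r$ decreases. Also $\tau_0(cr)=c\tau_0(r)$ for $c>0$, so that $\tau(c)=\tau_0(c)=c\tau(1)$ for positive constants $c$.

\section{Sequential designs by switching}\label{sec:alg}

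In this section we consider the normal case. For a required efficiency $\gamma$ define
\begin{equation}\label{eq:kg}
\kappa_\gamma=\inf_{f\in\F}\,\max\{\kappa_f(\xi):\Eff_f(\xi)\ge\gamma(f)\}.
\end{equation}
Fix a measurable map $f\mapsto\xi_f$ with $\Eff_f(\xi_f)\ge\gamma(f)$ and $\kappa_f(\xi_f)\ge\kappa_\gamma$. Such a map exists because the two inequalities define a compact set of pairs $(f,\xi)$ with non-empty sections. For $\gamma\equiv1$, the design $\xi_f$ is locally optimal at $f$.

We write $\xi^{[m]}$ for a measurable rounding of $\xi$ to an exact design of size $m$, whose distance from $\xi$ tends to zero uniformly in $\xi$; see Lemma~\ref{lem:round}. Let $\xi_{\rm unif}$ be a design with support $\X$. The stage sizes $n_t\ge2$ are fixed in advance, and $N_t=n_1+\dots+n_t$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1: Switching design}
\smallskip\hrule\smallskip
\noindent{\bf Input:} a threshold $0<b\le\kappa^*/2$. For $t=1,2,\ldots$ do the following.
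\begin{itemize}
\item[(1)] {\bf Selection step.} If $t>1$ and $Z_{t-1}\ge bN_{t-1}$, put $\xi_{(t)}=\xi_{\tilde f_{t-1}}$ (an \emph{estimation stage}). Otherwise put $\xi_{(t)}=\disc$ (a \emph{discrimination stage}). Take $n_t-1$ observations according to $\xi_{(t)}^{[n_t-1]}$, and one at a point drawn independently from $\xi_{\rm unif}$.
\item[(2)] {\bf Evaluation step.} Maximize the log-likelihood of all $N_t$ observations within each model. Let $\psi_t$ be the index of a model with the largest value, and let $Z_t$ be its lead over the next best model.
\item[(3)] {\bf Updating step.} Let $\tilde f_t$ be the least squares estimator over $\F$ from the $t$ observations drawn from $\xi_{\rm unif}$.
\end{itemize}
\noindent{\bf Output:} at any time, the model $\psi_t$ of the last completed stage.
\smallskip\hrule\medskip

\begin{remark}
Moving from discrimination to estimation as evidence accumulates is an idea of \citet{hill}, and likelihood ratio thresholds for exploration are familiar from \citet{graves}. Here the threshold grows \emph{linearly} with the sample size, and the design returns to $\disc$ whenever the evidence falls behind it. Both features enter the bound on the error exponent.
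\end{remark}

\begin{remark}
The proofs use only that $\tilde f_t$ is strongly consistent, so any such estimator may be substituted. In particular, $\tilde f_t$ may lie in a wrong model with a probability that is not exponentially small.
\end{remark}

\section{Theoretical results}

We first determine what any sequential design can achieve, and then how much of this Algorithm~1 achieves. The proofs are in the appendix.

\subsection{Asymptotic properties}\label{sec:asym}

\begin{theorem}\label{thm:region}
The pair $(\gamma,R)$ is attainable if and only if for every $f\in\F$ there is a schedule $(\mu_s)$ with $\Eff_f(\mu_1)\ge\gamma(f)$ and
\begin{equation}\label{eq:reserve}
\tau\big(R(\cdot)-D_{\mu_s}(f,\cdot)\big)\le1-s\qquad\text{for all }0\le s\le1.
\end{equation}
Moreover, $(0,R)$ is attainable if and only if $\tau(R)\le1$, so that $\Rseq=1/\tau(1)$.
\end{theorem}

Condition \eqref{eq:reserve} says that, along the typical sample from $f$, the unused budget never falls below the reserve. The schedules for different $f$ can be chosen independently of each other, although the experimenter does not know $f$.

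All remaining results concern the normal case. The next theorem evaluates the reserve. Its second part covers two linear regression models with convex parameter sets.

\begin{theorem}\label{thm:convex}
For every continuous $r$,
\begin{equation}\label{eq:pair}
\tau(r)\ge\sup\Big\{\frac{2\big(\sqrt{r(g)}+\sqrt{r(h)}\big)^2}{\|g-h\|^2}:\ g,h\text{ rivals},\ r(g)>0,\ r(h)>0\Big\}.
\end{equation}
If $K=2$ and both models are convex, then $\Rseq=\kappa^*/4$, and equality holds in \eqref{eq:pair} for every $r$ that is concave on each model. This includes the functions in \eqref{eq:reserve} whenever $R$ is constant on each model.
\end{theorem}

To state the universal bounds, define for $A,B,e\ge0$ and $0\le s\le1$
\begin{gather*}
\Psi(A,B)=\max_{0\le\lambda\le1}\{\lambda A+\lambda(1-\lambda)B\},\\
H(e)=\begin{cases}4e(1-e),&e\le1/2,\\1,&e\ge1/2,\end{cases}\qquad
q(s)=\begin{cases}\sqrt{1-s}-(1-s),&s\le3/4,\\1/4,&s\ge3/4.\end{cases}
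\end{gather*}

\begin{theorem}\label{thm:const}
Let $R_0=\kappa^*/4$. If all models are fully specified, one may take $R_0=\Rseq$ instead. Put $e=\kappa_\gamma/(4R_0)$.
\begin{itemize}
\item[(a)] Let $R>0$ be constant. The pair $(\gamma,R)$ is attainable if every $f$ has a schedule with $\Eff_f(\mu_1)\ge\gamma(f)$ and
\[
R\le\Psi\big(\kappa_f(\mu_s),\,4R_0(1-s)\big)\qquad\text{for all }s.
\]
For $R=R_0$ this inequality reads $\kappa_f(\mu_s)\ge4R_0\,q(s)$.
\item[(b)] We have
\begin{equation}\label{eq:sandwich}
H(e)\le \frac{R^*(\gamma)}{R_0}\le4e.
\end{equation}
The pair $(\gamma,R_0)$ is attainable if $e\ge1/2$, and it is not attainable if $e<1/4$.
\item[(c)] For every $0<\alpha\le1$, the pair $(1-\alpha/4,\ \alpha\kappa^*/4)$ is attainable.
\end{itemize}
\end{theorem}

For $\gamma\equiv1$ and $R_0=\kappa^*/4$, the number $e=\kappa_\gamma/\kappa^*$ is the $T$-efficiency mentioned in the introduction. It only measures how well the design that is optimal at $f$ separates $f$ itself from its rivals. That design may be useless for comparing two other models.

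\begin{remark}
The threshold $1/2$ has a short explanation. After a fraction $s$ of the budget has been spent on $\xi_f$, typical data supply evidence at least $4R_0es$ against every rival of $f$. For small $s$, Lemma~\ref{lem:two} bounds the reserve for $R=R_0$ by
\[
\tfrac14\big(1+\sqrt{1-4es}\big)^2=1-2es+O(s^2).
\]
So this bound falls at speed $2e$, while the unused budget falls at speed one.
\end{remark}

The designs in the proof of Theorem~\ref{thm:region} use the budget $n$ and a solution of the game. Algorithm~1 needs neither.

\begin{theorem}\label{thm:alg}
Let $b<\kappa_\gamma$, $n_t\to\infty$ and $\max_{t\le T}n_t/N_T\to0$. Under every $f\in\F$, almost surely, Algorithm~1 has finitely many discrimination stages and $\liminf_n\Eff_f(\xi_n)\ge\gamma(f)$. Moreover,
\[
\liminf_{n\to\infty}\,-\frac1n\log\sup_{f\in\F}\pr_f\big(\hat\jmath_n\neq j(f)\big)\ge b\Big(1-\frac b{\kappa^*}\Big).
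\]
If $\kappa_\gamma>\kappa^*/2$, the choice $b=\kappa^*/2$ gives the $T$-optimal exponent $\kappa^*/4$.
\end{theorem}

Thus a design can have the error exponent of the $T$-optimal design while using that design only finitely often. Our last asymptotic result solves the case of two fully specified models and shows that the constants above are sharp.

\begin{theorem}\label{thm:sharp}
Let $K=2$ and $M_j=\{f_j\}$, and put $e=\kappa_\gamma/\kappa^*$ and
\[
L_\xi(s)=\max\{D_\mu(f_1,f_2):\mu\le\xi,\ \mu(\X)=s\}/\kappa^*.
\]
\begin{itemize}
\item[(a)] For a constant $R>0$, the pair $(\gamma,R)$ is attainable if and only if, for each $j=1,2$, there is a design $\xi$ with $\Eff_{f_j}(\xi)\ge\gamma(f_j)$ and $R\le\kappa^*\min_s\Psi(L_\xi(s),1-s)$. For $R=\kappa^*/4$ the last inequality reads $L_\xi\ge q$.
\item[(b)] The supremum of the constants $R$ such that $(\gamma,R)$ is attained by horizon-free designs is exactly $H(e)\kappa^*/4$.
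\item[(c)] For each $e\in(0,1)$ there is an example with $\gamma\equiv1$ in which $R^*(\gamma)/\Rseq=H(e)$, and another in which $R^*(\gamma)/\Rseq=\min(1,4e)$. There is also an example in which the efficiency $1-\alpha/4$ of Theorem~\ref{thm:const}(c) cannot be increased for any $\alpha$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:ai}
Up to rounding, the algorithm of \citet{ai} takes all but $O(\log n)$ observations from a list of optimal designs $\xi_1^*,\ldots,\xi_K^*$, on every sample. For any such procedure and any rivals $f,g$, one of the exponents at $f$ and $g$ is at most $\max_lD_{\xi_l^*}(f,g)/4$. This follows from \eqref{eq:llr} with $y_i=(f(X_i)+g(X_i))/2$. Consider two fully specified models whose optimal designs both have $T$-efficiency $e\le1/2$. Then such a procedure retains at most the fraction $e$ of the optimal exponent. Algorithm~1 improves on this by a factor arbitrarily close to $4(1-e)$, which lies between two and four, at the same asymptotic estimation efficiency.
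\end{remark}

\subsection{Finite stage analysis}\label{sec:finite}

The error of Algorithm~1 can be bounded after any number $T$ of stages. Put $\bar n=\max_{t\le T}n_t$, and let
\[
\Omega_T=\sum_{t=1}^T\Big\{n_t\kappa^*-(n_t-1)\,\kappa\big(\disc^{[n_t-1]}\big)\Big\}
\]
be the total loss from rounding and from the randomly placed observations. Its terms are non-negative. Let $\N_\rho\subset\F$ be a finite $\rho$-net in the supremum norm, and let $|I|$ be the length of $I$.

\begin{theorem}\label{thm:finite}
For all $f\in\F$, $T\ge1$ and $\rho>0$,
\[
\pr_f(\psi_T\ne j(f))\le2T|\N_\rho|^2\exp\Big\{-b\Big(1-\frac b{\kappa^*}\Big)(N_T-\bar n)+\frac{\Omega_T}4+C\rho N_T\Big\}+\exp(-\kappa^*N_T),
\]
where $C=\kappa^*+2+|I|$. If all models are fully specified, the bound holds with $K$ in place of $|\N_\rho|$, with $\rho=0$, and without the last term.
\end{theorem}

The proof makes no use of the designs in the estimation stages. The switching rule therefore gives the same protection against a wrong selection when it is combined with any other adaptive method of estimation.

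\section{Numerical studies}

We evaluate the limits of Section~\ref{sec:asym} for the $D$-criterion in two examples. The numbers are asymptotic values and do not come from simulation. We use that $q$ is non-decreasing and $q(s)\le\min(s/2,1/4)$.

\subsection{A straight line against a parabola}

Let $\X=[-1,1]$ and $0<\delta\le B$. Let $M_1$ consist of the functions $\beta_0+\beta_1x$ with $|\beta_0|,|\beta_1|\le B$. Let $M_2$ consist of the functions $\beta_0+\beta_1x+\beta_2x^2$ with $|\beta_0|,|\beta_1|\le2B$ and $\delta\le|\beta_2|\le B$. All coefficients are unknown.

Let $\zeta_w$ put mass $w$ at $0$ and $(1-w)/2$ at each of $\pm1$. Then $\kappa(\zeta_w)\ge\delta^2w(1-w)/2$, and the efficiency of $\zeta_w$ in $M_1$ is $\sqrt{1-w}$. Now let $f\in M_1$, and let $\xi$ be any design with second moment $m_2$. Using the rival $f+\delta(x^2-m_2)$ for the first inequality, we get
\begin{equation}\label{eq:m2}
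\kappa_f(\xi)\le\delta^2m_2(1-m_2)/2,\qquad\Eff_f(\xi)\le\sqrt{m_2}.
\end{equation}
Hence $\zeta_{1/2}$ is $T$-optimal and $\kappa^*=\delta^2/8$. By \eqref{eq:pair} and $\|x^2-1/2\|=1/2$, no sequential design has a better exponent than $\kappa^*/4=\delta^2/32$. We ask which efficiencies are compatible with this exponent.

The $D$-optimal design $\zeta_{1/3}$ of $M_2$ satisfies $\kappa(\zeta_{1/3})\ge8\kappa^*/9$, so nothing is lost in $M_2$. In $M_1$, Algorithm~1 can use any $\zeta_w$ with $4w(1-w)>1/2$. This gives every efficiency below $\cos(\pi/8)$.

With a known budget, use $\zeta_{1/2}$ up to $s=2w$ and only the two end points afterwards. Then $\kappa_f(\mu_s)/\kappa^*$ is at least $s$ for $s\le2w$, and at least $A(s)=4w(1-w/s)$ for $s\ge2w$. Take $w=0.07$. Then $A(s)\ge s/2$ on $[0.14,0.47]$, and
\[
A(0.47)>0.238>q(0.6),\qquad A(0.6)>0.247>q(0.66),\qquad A(0.66)>1/4 .
\]
Since $A$ is increasing, Theorem~\ref{thm:const}(a) gives efficiency $\sqrt{0.93}>0.964$. Conversely, Theorem~\ref{thm:const}(b) and \eqref{eq:m2} require $4m_2(1-m_2)\ge1/4$. So the efficiency cannot exceed $\cos(\pi/12)<0.966$.

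\begin{center}
\begin{tabular}{lcc}
\toprule
Designs with the optimal exponent $\delta^2/32$&Efficiency in $M_1$&Efficiency in $M_2$\\
\midrule
$T$-optimal design&0.707&0.945\\
Algorithm 1 (limiting value)&0.924&1\\
Sequential design with known budget&0.964&1\\
Upper bound for all sequential designs&0.966&1\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Non-linear models for dose-response studies}

Take the Emax, linear and exponential models of \citet[Section 5.1]{ai}, fully specified at the parameter values for their $\delta=3$:
\[
f_1(x)=0.2+\frac{2.1x}{x+0.2},\qquad f_2(x)=0.2+1.8x,\qquad f_3(x)=0.2\cdot10^x,\qquad x\in[0,1].
\]
The error variance cancels from all ratios below. The difference $f_2-f_3\ge0$ has its maximum $\Delta\approx0.484$ at the single point $x_0\approx0.592$, where $f_1-f_2\approx0.504>\Delta$. So the only $T$-optimal design is the point mass at $x_0$, and $\Rseq=\kappa^*/4$ by \eqref{eq:pair}. This design has $D$-efficiency zero in all three models.

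Put $v_j(x)=\min_{k\ne j}(f_j(x)-f_k(x))^2/\Delta^2$. Suppose that a design has mass $w$ at a point where $v_j\ge1/2$ and $wv_j\ge1/4$. Sampling that point first gives $\kappa_{f_j}(\mu_s)\ge\kappa^*q(s)$ for all $s$. The locally $D$-optimal designs of $M_1$ and $M_3$ have mass $1/3$ at $1/7$ and at $0.677$, respectively \citep{kiss}. There $v_1\approx1.63$ and $v_3\approx0.94$, so both designs qualify. For $M_2$, put mass $1/4$ at $x_0$ and split the rest between $0$ and $1$ so that the mean is $1/2$. The efficiency is $\{1-x_0(1-x_0)\}^{1/2}>0.87$.

The best possible exponent is therefore compatible with the efficiencies $(1,\,0.87,\,1)$. Some loss in $M_2$ cannot be avoided. Its optimal design is supported at $0$ and $1$, where $f_2=f_3$. By \eqref{eq:sandwich}, no design that is fully efficient in $M_2$ has a positive exponent in all three models.

\section{Concluding remarks}

We have determined which estimation efficiencies and selection error exponents a sequential design can combine. The conflict between the two goals is much smaller than for fixed designs. In the normal case, the $T$-optimal exponent costs nothing when the estimation designs have $T$-efficiency at least $1/2$, and it never costs more than a quarter of the estimation efficiency. The constrained designs in \eqref{eq:kg} remain the right ingredient, but requiring $T$-efficiency $1/2$ of them is already enough.

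The results have limits. They assume separated models, and the explicit constants assume normal responses with known variance. For general lists we have characterized the reserve but have not evaluated it. For models that are neither fully specified nor a pair of convex sets, Theorem~\ref{thm:const} compares with the best non-sequential exponent, which may be smaller than $\Rseq$. It would be interesting to find the corresponding thresholds for binary responses and for an unknown variance.

\appendix
\section{Appendix: Technical details}

\subsection{Proof of the results in Section~\ref{sec:asym}}

The sets $\F$, $I$ and $\X$ are compact, and so is the set of measures on $\X$ of mass at most one. Hence $d$, $D$, $\kappa_f$, $\Eff$, $\gamma$ and $R$ are uniformly continuous, and $\F$ is equicontinuous. We use these facts without further comment.

\subsubsection{Proof of Theorem~\ref{thm:region}}

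We begin with the standard rounding by largest deficit.

\begin{lemma}\label{lem:round}
There are numbers $\epsilon_m\to0$ with the following property. For every schedule there are $z_1,\ldots,z_m\in\X$ such that $\nu_i=m^{-1}\sum_{l\le i}\delta_{z_l}$ is within distance $\epsilon_m$ of $\mu_{i/m}$ for all $0\le i\le m$.
\end{lemma}

\begin{proof}
Partition $\X$ into Borel sets $C_1,\ldots,C_L$ of diameter at most $\epsilon$, and fix $c_k\in C_k$. Let $z_i=c_k$, where $k$ maximizes $m\mu_{i/m}(C_k)-m\nu_{i-1}(C_k)$. These numbers sum to one, so the largest is positive. Since $\mu_s$ increases, induction gives $m\nu_i(C_k)-m\mu_{i/m}(C_k)<1$ for all $i$ and $k$. The latter differences sum to zero, so their absolute values sum to at most $2L$. The distance is therefore at most $\epsilon+2L/m$. Let $\epsilon$ tend to zero slowly with $m$.
\end{proof}

\paragraph{Necessity.}
Take designs that attain $(\gamma,R)$, and fix $f$. Put $\mu^n_s=\int_0^s\delta_{X_{\lceil vn\rceil}}\,dv$, which is a random schedule. Schedules are Lipschitz in $s$, so by the Arzel\`a--Ascoli theorem they form a compact metric space under uniform convergence. Pass to a subsequence along which the law of $\mu^n$ under $\pr_f$ converges weakly, and let $\mu$ belong to the support of the limit. Then
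\begin{equation}\label{eq:support}
\liminf\pr_f(\mu^n\in U)>0\qquad\text{for every neighbourhood $U$ of $\mu$}.
\end{equation}
Together with \eqref{eq:eff}, this gives $\Eff_f(\mu_1)\ge\gamma(f)$.

Suppose that \eqref{eq:reserve} fails at $s$. With $r=R-D_{\mu_s}(f,\cdot)$, there is $\delta>0$ such that $\tau_0(r-5\delta)>1-s$. Put $k=\min(\lfloor sn\rfloor,n-1)$. For large $n$ the experimenter has no winning strategy in the game $(r-5\delta,(n-k)/n,n-k)$. By backward induction nature has one. Choose a measurable map $\pi:\X\to\X$ with finite range such that
\[
|d(y,g(x))-d(y,g(\pi x))|\le\delta\qquad\text{for all }y\in I,\ g\in\F,\ x\in\X.
\]

Let $y_i=f(X_i)$ for $i\le k$. For $i>k$, let $y_i$ be nature's reply to the moves $\pi X_{k+1},\ldots,\pi X_i$. This is measurable because $\pi$ has finite range. Let $\Q_n$ be the law of the experiment when the same sequential design is used, but the $i$th response $Y_i$ has conditional distribution $G_{y_i}$. Put
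\[
\ell_n(g)=n^{-1}\sum_{i\le n}d(y_i,g(X_i)).
\]

The event
\[
\sup_{g\in\F}\Big|n^{-1}\sum_{i\le k}d(f(X_i),g(X_i))-D_{\mu_s}(f,g)\Big|\le\delta
\]
has the same probability under $\Q_n$ as under $\pr_f$. By \eqref{eq:support} this probability is eventually at least some $c>0$. Since nature wins, two rivals survive. On the event above, each survivor $g$ satisfies
\[
\ell_n(g)<\{D_{\mu_s}(f,g)+\delta\}+\{r(g)-5\delta+\delta\}=R(g)-3\delta.
\]
At least one of the two lies outside the selected model.

Choose a finite set $\N\subset\F$ such that each $g\in\F$ has some $h\in\N$ in its own model with $|R(g)-R(h)|+\sup_{x,y}|d(y,g(x))-d(y,h(x))|\le\delta$. Then there is $h\in\N$ such that, along a further subsequence,
\[
\Q_n\big(\hat\jmath_n\ne j(h),\ \ell_n(h)\le R(h)-2\delta\big)\ge c/|\N|.
\]
Let $\vartheta(y)$ be the natural parameter of $G_y$. Then
\begin{equation}\label{eq:llr}
\log\frac{d\Q_n}{d\pr_h}=n\ell_n(h)+\sum_{i=1}^n\{\vartheta(y_i)-\vartheta(h(X_i))\}(Y_i-y_i).
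\end{equation}
Under $\Q_n$ the last sum is a martingale with variance $O(n)$, because $I$ is compact. It therefore exceeds $\delta n$ with probability $o(1)$. Along the subsequence we obtain
\[
\pr_h(\hat\jmath_n\ne j(h))\ge\big(c/|\N|-o(1)\big)\exp\{-n(R(h)-\delta)\},
\]
which contradicts \eqref{eq:rate}.

\paragraph{Sufficiency.}
Fix $\delta\in(0,1)$. Choose $\beta>0$ such that $|d(y,z)-d(y',z)|\le\delta$ whenever $y,y',z\in I$ and $|y-y'|\le\beta$. Choose $0<\rho\le\beta/2$ such that $\|f-h\|\le\rho$ implies $|\gamma(f)-\gamma(h)|\le\delta$ and $\sup_\xi|\Eff_f(\xi)-\Eff_h(\xi)|\le\delta$. Let $\N\subset\F$ be a finite $\rho/4$-net. Let $\X_0\subset\X$ be a finite set with $\|f-h\|\le\max_{\X_0}|f-h|+\rho/4$ for all $f,h\in\F$.

Apply Lemma~\ref{lem:round} to the schedule $\mu^h$ of each $h\in\N$, with a common, large $m\ge1/\delta$. This gives points $z_l^h$ and measures $\nu_i^h$ such that $\Eff_h(\nu_m^h)\ge\gamma(h)-\delta$ and
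\[
r_{h,i}:=R-2\delta-D_{\nu_i^h}(h,\cdot)\le R-D_{\mu^h_{i/m}}(h,\cdot)-\delta\qquad(0\le i\le m).
\]
Put $u_i=1-i/m+\delta$. By \eqref{eq:reserve}, the experimenter has a winning strategy in a game $(r_{h,i},u_i,m_{h,i})$ for some $m_{h,i}$. Fix these finitely many strategies.

Let $N=n/(1+4\delta)$. A \emph{block of length $v$} at $x$ consists of $\lceil vN\rceil$ observations at $x$. Its \emph{outcome} is their mean, projected onto $I$. The design has three steps.
\begin{enumerate}
\item Take a block of length $\delta/|\X_0|$ at each point of $\X_0$. Let $h\in\N$ minimize the largest absolute deviation from the outcomes.
\item For $l=1,\ldots,m$ in turn, take a block of length $1/m$ at $z_l^h$. The block \emph{passes} if its outcome is within $\beta$ of $h(z_l^h)$. Stop at the first block that does not pass. Let $i\in\{0,\ldots,m\}$ be the number of blocks that passed.
\item Play the strategy for $r_{h,i}$. In each round take a block of length $u_i/m_{h,i}$ at the named point. As nature's reply use the outcome, rounded to a fixed finite $\beta$-net of $I$, which makes the design measurable. Select the model that contains the survivors, or any model if there are none.
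\end{enumerate}
The number of blocks is bounded by a constant $m^*$ that does not depend on $n$. Their total length is at most $\delta+(i+1)/m+u_i\le1+3\delta$. So at most $n$ observations are used when $n$ is large. The remaining ones are taken anywhere and ignored.

Let $f$ be true, and write $v_l,x_l,y_l$ for the length, point and outcome of the $l$th block overall. The blocks that passed contribute at least $D_{\nu_i^h}(h,f)-\delta i/m$ to $\sum_lv_ld(y_l,f(x_l))$. If the selection is wrong, then $f$ has not survived, so step 3 contributes at least $r_{h,i}(f)-\delta u_i$. Whichever $h$ was chosen, a wrong selection therefore implies
\[
\sum_lv_l\,d(y_l,f(x_l))\ge R(f)-2\delta-\delta(1+\delta)\ge R(f)-4\delta.
\]
By the Chernoff bound, $\lceil v_lN\rceil d(y_l,f(x_l))$ exceeds $t$ with conditional probability at most $2\exp(-t)$, given the earlier blocks. Its conditional moment generating function at $1-\delta$ is thus at most $2/\delta$. Markov's inequality gives
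\begin{equation}\label{eq:blocks}
\pr_f(\hat\jmath_n\ne j(f))\le(2/\delta)^{m^*}\exp\{-(1-\delta)N(R(f)-4\delta)\}.
\end{equation}

With probability tending to one, uniformly in $f$, every outcome is within $\rho/4$ of the corresponding value of $f$. In that case the function $h$ of step 1 deviates from the outcomes by at most $\rho/2$, so that $\|f-h\|\le\rho$. Then all blocks of step 2 pass, and $\xi_n\ge(N/n)\nu_m^h$. Concavity and non-negativity of the efficiency give
\begin{equation}\label{eq:effdelta}
\Eff_f(\xi_n)\ge(\gamma(f)-3\delta)/(1+4\delta).
\end{equation}
Both \eqref{eq:blocks} and \eqref{eq:effdelta} are uniform in $f$. Letting $\delta=\delta_n$ tend to zero sufficiently slowly proves that $(\gamma,R)$ is attainable.

Finally, $\tau(R)\le1$ is necessary for $(0,R)$ by \eqref{eq:reserve} at $s=0$. It is also sufficient, because step 3 alone, with $i=0$ and budgets $R-2\delta$, yields \eqref{eq:blocks}. \qed

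\subsubsection{Proof of Theorem~\ref{thm:convex}}

From now on the responses are normal.

\begin{lemma}\label{lem:fixed}
Suppose that a design $\xi$ and a number $u\ge0$ satisfy $\sqrt{r(g)}+\sqrt{r(h)}\le\{uD_\xi(g,h)\}^{1/2}$ for all rivals with $r(g),r(h)>0$. Then $\tau(r)\le u$.
\end{lemma}

\begin{proof}
Fix $\delta>0$. In the game $(r-\delta,u,m)$, let the experimenter name the $m$ points of $\xi^{[m]}$. If rivals $g,h$ survive, then $r(g),r(h)>\delta$, and the triangle inequality gives
\[
\{uD_{\xi^{[m]}}(g,h)\}^{1/2}<\sqrt{r(g)-\delta}+\sqrt{r(h)-\delta}\le\{uD_\xi(g,h)\}^{1/2}-\delta/\sqrt{\max r}.
\]
This is impossible for large $m$, since $D_{\xi^{[m]}}\to D_\xi$ uniformly.
\end{proof}

To prove \eqref{eq:pair}, take rivals $g,h$ with positive budgets and put $p=\sqrt{r(g)}/(\sqrt{r(g)}+\sqrt{r(h)})$. Let nature reply to $x$ with $(1-p)g(x)+ph(x)$. The total loss is at most $up^2\|g-h\|^2/2$ for $g$ and at most $u(1-p)^2\|g-h\|^2/2$ for $h$. Both survive if $u$ is smaller than the ratio in \eqref{eq:pair}. This proves the bound for $\tau_0$. Applying it to $r-\delta$ and letting $\delta\to0$ proves it for $\tau$.

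Now let $M_1,M_2$ be convex, let $r$ be concave on each, and let $u$ be the right side of \eqref{eq:pair}. If $r\le0$ on one model, both sides vanish. Otherwise the sets $C_j=\{g\in M_j:r(g)\ge0\}$ are compact and convex, and by concavity the points with $r>0$ are dense in them. For $(g,h)\in C_1\times C_2$ put
\[
\Gamma(\xi;g,h)=\{uD_\xi(g,h)\}^{1/2}-\sqrt{r(g)}-\sqrt{r(h)}.
\]
By the definition of $u$ and continuity,
\[
\max_\xi\Gamma(\xi;g,h)=\sqrt{u/2}\,\|g-h\|-\sqrt{r(g)}-\sqrt{r(h)}\ge0.
\]
The function $\Gamma$ is continuous, concave in $\xi$ and convex in $(g,h)$. For such a function on a product of compact convex sets, maximum and minimum may be interchanged \citep{sion}. So one design $\xi$ has $\Gamma(\xi;g,h)\ge0$ for all $(g,h)$, and Lemma~\ref{lem:fixed} gives $\tau(r)\le u$.

For $r\equiv1$ this design has $\kappa(\xi)\ge4/\tau(1)=4\Rseq$. Conversely, Lemma~\ref{lem:fixed} with $\disc$ gives $\tau(1)\le4/\kappa^*$. Hence $\Rseq=\kappa^*/4$. \qed

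\subsubsection{Proof of Theorem~\ref{thm:const}}

\begin{lemma}\label{lem:two}
Let $0<r_2\le r_1$. Suppose that $r\le r_1$ on one model and $r\le r_2$ on all others. Then, for either choice of $R_0$ in Theorem~\ref{thm:const},
\[
\tau(r)\le(\sqrt{r_1}+\sqrt{r_2})^2/(4R_0).
\]
\end{lemma}

\begin{proof}
For $R_0=\kappa^*/4$, apply Lemma~\ref{lem:fixed} with $\disc$.

Now let all models be fully specified, and let $\{f\}$ be the distinguished model. Define $\bar r$ by $2\sqrt{\bar r}=\sqrt{r_1}+\sqrt{r_2}$. Since $\tau_0(\bar r)=\bar r/\Rseq$, it suffices to turn a winning strategy for $(\bar r,u,m)$ into one for $(r,u,m)$.

Put $p=1-\sqrt{\bar r/r_1}$. When nature replies $y_i$, pass on to the given strategy the reply
\[
y_i'=\begin{cases}y_i+p\{f(x_i)-y_i\}&\text{if }\frac u{2m}\sum_{l\le i}\{y_l-f(x_l)\}^2<r_1,\\ y_i&\text{otherwise.}\end{cases}
\]
This reply lies in $I$. For $v\in\mathbb R^m$ write $|v|^2=\frac u{2m}\sum_iv_i^2$, and identify a function with its values at the named points. The first case applies on an initial set of rounds, so
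\[
|y'-y|\le p\sqrt{r_1}=\sqrt{\bar r}-\sqrt{r_2}.
\]
If $g\ne f$ survives the actual game, then $|y'-g|\le|y-g|+|y'-y|<\sqrt{\bar r}$. If $f$ survives, the first case applies in all rounds, and $|y'-f|=(1-p)|y-f|<\sqrt{\bar r}$. Every survivor of the actual game thus survives the simulated game, which has at most one survivor.
\end{proof}

\begin{lemma}\label{lem:psi}
The function $\Psi$ is positively homogeneous and non-decreasing in $A$, and $\Psi(A,B)\ge A$. Moreover:
\begin{itemize}
\item[(i)] for $R>A$, we have $R\le\Psi(A,B)$ if and only if $(\sqrt R+\sqrt{R-A})^2\le B$;
\item[(ii)] $\Psi(A,1-s)\ge1/4$ if and only if $A\ge q(s)$;
\item[(iii)] $\min_s\Psi(es,1-s)=H(e)/4$.
\end{itemize}
\end{lemma}

\begin{proof}
The first statements are immediate. For $R>A$, the inequality $R\le\lambda A+\lambda(1-\lambda)B$ requires $0<\lambda<1$ and is equivalent to $B\ge R/\lambda+(R-A)/(1-\lambda)$. The minimum of the right side over $\lambda$ is $(\sqrt R+\sqrt{R-A})^2$. This proves (i).

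In (ii), both statements hold if $A\ge1/4$. If $A<1/4$, then by (i) the first is equivalent to $\sqrt{1/4-A}\le\sqrt{1-s}-1/2$. This in turn is equivalent to the second.

For (iii), take $\lambda=1/2$ if $e\ge1/2$ and $\lambda=1-e$ otherwise. This gives $\Psi(es,1-s)\ge H(e)/4$ for all $s$. Equality holds at $s=0$ in the first case and at $s=(1-2e)/(1-e)$ in the second, because there the chosen $\lambda$ is the maximizer.
\end{proof}

For part (a) of the theorem, put $A=\kappa_f(\mu_s)$. The function $R-D_{\mu_s}(f,\cdot)$ is at most $R$ on the model of $f$ and at most $R-A$ on the others. If $A\ge R$, its reserve is zero. Otherwise its reserve is at most $1-s$ by Lemmas~\ref{lem:two} and~\ref{lem:psi}(i). So Theorem~\ref{thm:region} applies. The form for $R=R_0$ is Lemma~\ref{lem:psi}(ii).

For the lower bound in (b) we may assume $e>0$. The schedule $\mu_s=s\xi_f$ has $\kappa_f(\mu_s)\ge4R_0es$. By (a) and Lemma~\ref{lem:psi}(iii), the pair $(\gamma,H(e)R_0)$ is attainable.

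For the upper bound, let $(\gamma,R)$ be attainable with constant $R$, and use \eqref{eq:reserve} at $s=1$. The function $f$ itself has budget $R>0$. By \eqref{eq:pair}, no rival of $f$ has a positive budget. So $\kappa_f(\mu_1)\ge R$ for every $f$, and $R\le\kappa_\gamma=4eR_0$.

For (c), use $\disc$ up to $s=\alpha/4$ and a design of efficiency one at $f$ afterwards. The final efficiency is at least $1-\alpha/4$ by concavity, and $\kappa_f(\mu_s)\ge\kappa^*\min(s,\alpha/4)$. The inequality in (a), with $R_0=\kappa^*/4$ and $R=\alpha\kappa^*/4$, follows by taking $\lambda=1/2$ for $s\le\alpha/4$ and $\lambda=1$ for $s\ge\alpha/4$. \qed

\subsubsection{Proof of Theorem~\ref{thm:alg}}

Since $N_{T+1}/N_T\to1$, it suffices to consider the ends of stages. We have $\Omega_T=o(N_T)$ because $n_t\to\infty$. The bound on the exponent now follows from Theorem~\ref{thm:finite}, which is proved below, by letting $T\to\infty$ and then $\rho\to0$.

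Let $f$ be true. All further statements hold almost surely. The observations drawn from $\xi_{\rm unif}$ are independent and identically distributed. By the uniform law of large numbers on the compact set $\F$, their mean squared residual at $g$ converges uniformly to $1+2D_{\xi_{\rm unif}}(f,g)$. This limit has the unique minimizer $f$, so $\tilde f_t\to f$.

The empirical design of stage $t$ has distance $o(1)$ from $\xi_{(t)}$. Its value of $\kappa_f$ is therefore at least $\min(\kappa_\gamma,\kappa^*)-o(1)$, whichever type the stage has. By concavity,
\[
\liminf_T\kappa_f(\xi_{N_T})\ge\min(\kappa_\gamma,\kappa^*)>b.
\]
With $\varepsilon_i=Y_i-f(X_i)$, the log-likelihood ratio of $g$ against $f$ is
\begin{equation}\label{eq:Lambda}
\Lambda_n(g)=\sum_{i\le n}\varepsilon_i(g-f)(X_i)-nD_{\xi_n}(f,g).
\end{equation}
For each $g$, the sum is $o(n)$ by the strong law for martingales. A finite net and the bound $\sum_{i\le n}|\varepsilon_i|=O(n)$ make this uniform in $g$. So for large $T$ all rivals $g$ of $f$ satisfy $\Lambda_{N_T}(g)\le-bN_T$, while $\Lambda_{N_T}(f)=0$. Hence $Z_T\ge bN_T$, and all late stages are estimation stages. Their efficiencies at $f$ are at least $\gamma(f)-o(1)$, and concavity completes the proof. \qed

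\subsubsection{Proof of Theorem~\ref{thm:sharp}}

Here $\kappa^*=\|f_1-f_2\|^2/2$. By Theorem~\ref{thm:convex} and Lemma~\ref{lem:psi}(i), condition \eqref{eq:reserve} for a constant $R$ is equivalent to
\begin{equation}\label{eq:twocurves}
R\le\Psi\big(D_{\mu_s}(f_1,f_2),\,\kappa^*(1-s)\big)\qquad\text{for all }s.
\end{equation}
Among the schedules that end at $\xi$, take the one that uses the points in decreasing order of $|f_1-f_2|$, sharing ties proportionally. It attains $D_{\mu_s}(f_1,f_2)=\kappa^*L_\xi(s)$ for all $s$ at once. With Lemma~\ref{lem:psi}(ii), this proves (a).

The lower bound in (b) is trivial if $e=0$. Otherwise it follows from Theorem~\ref{thm:alg} as $b$ increases to $\min(\kappa_\gamma,\kappa^*/2)$. For the upper bound, let $f\in\{f_1,f_2\}$ attain the infimum in \eqref{eq:kg}, and take the schedule $\mu$ from \eqref{eq:support}. The proof of necessity showed that it satisfies \eqref{eq:reserve}. For horizon-free designs and $s>0$, the measure $\mu_s^n/s$ has distance $o(1)$ from $\xi_{\lfloor sn\rfloor}$. So \eqref{eq:eff} and \eqref{eq:support} give $\Eff_f(\mu_s/s)\ge\gamma(f)$. It follows that $D_{\mu_s}(f_1,f_2)\le s\kappa_\gamma$ for every $s$. By \eqref{eq:twocurves} and Lemma~\ref{lem:psi}(iii), $R\le H(e)\kappa^*/4$.

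For (c), let $\X=\{0,1\}$, with the same criterion in both models. First let $f_1-f_2$ equal $\sqrt e$ at $0$ and $1$ at $1$. Let $\Eff(\xi)=\xi(\{0\})$, the efficiency for estimating the mean at $0$. The optimal design has $L_\xi(s)=es$, so the ratio is $H(e)$ by (a).

Next let $f_1-f_2$ equal $0$ at $0$ and $1$ at $1$. With $w=\xi(\{1\})$, let $\Eff(\xi)=\{(1-e)^2/(1-w)+e^2/w\}^{-1}$, a weighted $A$-efficiency for the two means. The optimal design has $w=e$ and $L_\xi(s)=\min(s,e)$. Then $\min_s\Psi(L_\xi(s),1-s)=\min(1/4,e)$, as the choices $\lambda\in\{1/2,1\}$ and $s\in\{0,1\}$ show. The ratio is $\min(1,4e)$.

Finally, keep these two functions and take $\Eff(\xi)=\xi(\{0\})$. Then $\kappa_\gamma=(1-\max_j\gamma(f_j))\kappa^*$. By \eqref{eq:sandwich}, the exponent $\alpha\kappa^*/4$ requires $\gamma(f_j)\le1-\alpha/4$ for both $j$. \qed

\subsection{Proof of the result in Section~\ref{sec:finite}}

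\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Put $n=N_T$, $N_0=0$ and $\lambda=1-b/\kappa^*$, and recall \eqref{eq:Lambda}. For $k\le n$, $g,h\in\F$ and $\theta\in\{\lambda,1-\lambda\}$ define
\[
W=\Lambda_n(g)-\Lambda_k(g),\qquad V=\tfrac12\sum_{k<i\le n}(g-f)^2(X_i),\qquad
S(k,h,g,\theta)=\Lambda_k(h)+\theta W+\lambda(1-\lambda)V.
\]
Then $S=\sum_{i\le n}(\varepsilon_iv_i-v_i^2/2)$, where $v_i=(h-f)(X_i)$ for $i\le k$ and $v_i=\theta(g-f)(X_i)$ for $i>k$. Hence $\E_f\exp(S)=1$ for fixed arguments.

Suppose that $\psi_T\ne j(f)$. We find arguments for which $S$ is large. There is a rival $g$ of $f$ with $\Lambda_n(g)\ge0$, so that $W\ge-\Lambda_k(g)$. Let $t\le T$ be the last estimation stage, put $k=N_{t-1}$, and let $h$ maximize $\Lambda_k$ over $\F$. If there is no estimation stage, put $k=0$ and $h=f$. At most one stage after observation $k$ is an estimation stage, so
\[
V\ge\kappa^*(n-k-\bar n)-\Omega_T.
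\]

If $j(h)=j(f)$, then $\Lambda_k(h)\ge0$, and the switching rule gives $\Lambda_k(h)-\Lambda_k(g)\ge bk$. Therefore
\[
\Lambda_k(h)+\lambda W\ge(1-\lambda)\Lambda_k(h)+\lambda\{\Lambda_k(h)-\Lambda_k(g)\}\ge\lambda bk.
\]
If $j(h)\ne j(f)$, then $\Lambda_k(h)\ge\Lambda_k(g)$, and the switching rule gives $\Lambda_k(h)\ge bk$. Therefore
\[
\Lambda_k(h)+(1-\lambda)W\ge\lambda\Lambda_k(h)\ge\lambda bk.
\]
Since $(1-\lambda)\kappa^*=b$, the terms in $k$ cancel. For one of the two values of $\theta$ we obtain
\[
S(k,h,g,\theta)\ge\lambda b(n-\bar n)-\Omega_T/4.
\]

Replace $g$ and $h$ by nearest elements of $\N_\rho$. This changes $S$ by at most $\rho\sum_{i\le n}(|\varepsilon_i|+|I|)$. As $\E\exp|\varepsilon_1|\le2\exp(1/2)<\exp(2)$, we have
\[
\pr_f\Big(\sum_{i\le n}|\varepsilon_i|>(\kappa^*+2)n\Big)\le\exp(-\kappa^*n).
\]
Outside this event the change is at most $C\rho n$. There are $T$ possible values of $k$, at most two of $\theta$, and $|\N_\rho|^2$ pairs from the net. Markov's inequality and a union bound give the result. For fully specified models no replacement is needed, and there are $K^2$ pairs.
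\end{proof}

\end{document}
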